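\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mech}{\mathcal{M}^{f}_{\mathrm{Stability}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Lap}{Lap}

\title{A Short Proof of Exact Recovery for\\ Stability Based Private Community Detection}
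\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The communities of a stochastic block model (SBM) can be recovered exactly under $(\epsilon,\delta)$-edge differential privacy (DP). Seif, Nguyen, Vullikanti and Tandon proved this for a mechanism that releases the solution of a semidefinite program (SDP) only when a noisy test finds it stable under edge changes. Their proof maintains four concentration conditions under perturbation and uses them to verify a dual certificate of Hajek, Wu and Xu.

We replace that argument by one deterministic inequality, proved directly from the primal constraints. The only external result needed is the matrix Chernoff bound. The proof covers the SDP and the maximum likelihood estimator together, for any fixed number of communities, under a weaker hypothesis than the original theorem. A separate short argument shows that the resulting threshold is exact for this mechanism.
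\end{abstract}

\section{Introduction}

Community detection asks for the hidden groups of a network, given only its edges. The usual model in which to study it is the SBM. Here $n$ vertices form $r$ groups of equal size, and two vertices are adjacent with probability $p=a\log(n)/n$ in the same group and $q=b\log(n)/n$ otherwise. Without privacy, the threshold for recovering every label is $\sqrt a-\sqrt b=\sqrt r$, and an SDP attains it \cite{ABH,HWXa,HWXb,ABKK}.

When the edges are sensitive, the published partition should reveal little about any one of them. Seif et al.\ \cite{SNVT} achieve this with the stability mechanism of \cite{TS}. Their main technical result \cite[Theorem 3.5]{SNVT} is that, for $r\ge2$, $\epsilon,t>0$ and $\delta=n^{-t}$, this mechanism applied to the SDP recovers the communities exactly if
\begin{equation}\label{eq:old}
\sqrt a-\sqrt b>\sqrt r\,\sqrt{2+\frac{t+1}{\epsilon}\Big(1+\log\sqrt{a/b}\Big)}.
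\end{equation}
They treat the maximum likelihood estimator (MLE) by a different argument. For $r>2$, their MLE condition is \eqref{eq:old} with the constant $2$ replaced by $1$ \cite[Theorem 3.4]{SNVT}.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{0.19\textwidth}|p{0.39\textwidth}|p{0.31\textwidth}|}
\hline
 & Seif et al.\ \cite{SNVT} & This paper\\
\hline\hline
Graph properties & four & two\\
\hline
SDP optimality & dual certificate with three families of multipliers & one primal inequality\\
\hline
Imported results & spectral bound of \cite{HWXa}; two tail bounds, duality lemma and certificate identities of \cite{HWXb} & matrix Chernoff bound\\
\hline
MLE & separate proofs & same proof\\
\hline
Threshold & sufficient & exact for the mechanism\\
\hline
\end{tabular}
\caption{The two analyses of the stability mechanism.}
\label{tab:compare}
\end{table}

\subsection{Contributions}

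\noindent\emph{1. A short proof.}
We prove both of these theorems, for the same mechanism and the same estimators, under the weaker condition
\begin{equation}\label{eq:new}
\sqrt a-\sqrt b>\sqrt r\,\sqrt{1+\frac{t}{2\epsilon}\log\sqrt{a/b}}
\end{equation}
(Theorem~\ref{thm:main}). The main step, Lemma~\ref{lem:gap}, bounds from below the loss in objective value at any feasible point of the SDP. It holds for every graph, so it applies to perturbed graphs as it stands.

\smallskip
\noindent\emph{2. The exact threshold.}
The same proof gives a condition that is best possible for the mechanism (Theorem~\ref{thm:converse}). This converse plays no part in the proof of Theorem~\ref{thm:main}. We include it to account for the remaining stability result of Seif et al., on the MLE with two communities \cite[Theorem 3.3]{SNVT}. That statement is false for some parameters, and our two theorems give its corrected form.

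\smallskip
\noindent\emph{Comparison between the proofs.}
Table~\ref{tab:compare} lists what each analysis requires. All proofs are given in full in the Appendix.

\subsection{Related Work}

For $r$ communities, Hajek, Wu and Xu \cite{HWXb} and Agarwal et al.\ \cite{ABKK} proved that the SDP is exact by constructing dual certificates. In particular, \cite[Theorem 1.3]{ABKK} shows that, with high probability over the SBM, a lower bound on the degree margins suffices. Guo, Fang and Lu \cite{GFL} recently used the certificate of \cite{ABKK} to bound the loss in objective value linearly in the distance from the planted solution, for logarithmically many communities. These are the closest antecedents of Lemma~\ref{lem:gap}.

The devices in our proof have precedents. Placing the margins on a diagonal comes from the certificates just mentioned, and Fei and Chen \cite{FCb} combined it with primal reasoning for two communities. Splitting a matrix along the span of the community indicators, and controlling the orthogonal part by its trace, is familiar from primal analyses with unspecified constants \cite{CX,FCa}. Our observation is that if the margins are subtracted \emph{before} splitting, then one term has a sign and the errors in the other two are bounded by a single spectral norm. No multipliers need to be chosen or checked. Bounding a spectral norm through independent columns is a standard use of \cite{Tropp}. Our converse adapts the vertex swapping argument of \cite{ABH}.

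On the privacy side, Nguyen and Vullikanti \cite{NV} extend the stability approach to other block models. Chen et al.\ \cite{Chen} and Cohen-Addad et al.\ \cite{CA} obtain private exact recovery in polynomial time by other mechanisms.

\section{Problem Statement \& Preliminaries}

Fix an integer $r\ge2$ and constants $a>b>0$. The vertex set $[n]$ is divided into communities $C_1,\dots,C_r$ of size $K=n/r$, with indicator vectors $\xi_1,\dots,\xi_r$. Write $i\sim j$ when $i$ and $j$ lie in the same community. In the SBM, distinct vertices $i,j$ are joined independently, with probability $p=a\log(n)/n$ if $i\sim j$ and $q=b\log(n)/n$ otherwise. The matrix $\bZ^*=\sum_\ell\xi_\ell\xi_\ell^T$ encodes the communities up to relabeling.

We write $\bA$ for the adjacency matrix of a graph $G$, and $e(i,S)$ for the number of neighbors of $i$ in $S$. The distance between two graphs is the number of vertex pairs on which they differ. The all-ones vector and matrix are $\one$ and $\bJ$, and $\|\cdot\|$ is the spectral norm.

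\begin{definition}[Exact recovery]
A mechanism $\mathcal M$ achieves exact recovery if $\Pr(\mathcal M(G)\ne\bZ^*)\to0$ as $n\to\infty$, where $G$ is drawn from the SBM.
\end{definition}

\begin{definition}[$(\epsilon,\delta)$-edge DP]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-edge DP if $\Pr(\mathcal M(G)\in S)\le e^\epsilon\Pr(\mathcal M(G')\in S)+\delta$ for all graphs $G,G'$ at distance one and all sets $S$ of outputs.
\end{definition}

\subsection{Estimators without privacy}

The SDP estimator maximizes $\ip{\bA}{\bZ}=\sum_{i,j}A_{ij}Z_{ij}$ over
\[
\mathcal F=\{\bZ\succeq0:\ Z_{ii}=1,\ Z_{ij}\ge0\text{ for all }i,j,\ \ \bZ\one=K\one\}.
\]
For $r=2$, the substitution $\mathbf Y=2\bZ-\bJ$ turns this into the usual bisection SDP. The MLE maximizes the same objective over the matrices of partitions into $r$ equal parts. These matrices lie in $\mathcal F$, so if $\bZ^*$ is the unique maximizer over $\mathcal F$, then both estimators return it. Ties are broken by any fixed rule.

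\section{Main Results \& Discussions}

\subsection{Stability-based Mechanisms}

We begin by recalling the mechanism analyzed in \cite{SNVT}.

\begin{definition}[Stability]
For a nonconstant deterministic estimator $f$, let $d_f(G)$ be the largest integer $k\ge0$ such that $f(G')=f(G)$ for all $G'$ within distance $k$ of $G$.
\end{definition}

\begin{algorithm}[h]
\caption{$\Mech(G)$}
\begin{algorithmic}[1]
\STATE $\tilde d\leftarrow d_f(G)+\Lap(1/\epsilon)$
\STATE Return $f(G)$ if $\tilde d>\log(1/\delta)/\epsilon$, and $\perp$ otherwise
\end{algorithmic}
\end{algorithm}

The Laplace noise is symmetric, with $\Pr(\Lap(1/\epsilon)>x)=\frac12e^{-\epsilon x}$ for $x\ge0$. Replacing $\perp$ by a random labeling, as in \cite{SNVT}, affects none of our results. The privacy guarantee is standard \cite{TS,DR}.

\begin{lemma}\label{lem:privacy}
For $\epsilon>0$ and $0<\delta\le1$, the mechanism $\Mech$ is $(\epsilon,\delta)$-edge DP.
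\end{lemma}

Recovery is governed by the Chernoff exponent
\begin{equation}\label{eq:g}
g(c)=\max_{\theta\ge0}\Big\{\frac{a(1-e^{-\theta})+b(1-e^{\theta})}{r}-\theta c\Big\}.
\end{equation}
This function is finite and convex on $\mathbb R$, hence continuous.

\begin{theorem}\label{thm:main}
Let $r\ge2$, $\epsilon,t>0$ and $\delta=n^{-t}$, and let $f$ be the SDP estimator or the MLE. Then $\Mech$ achieves exact recovery if
\[
g\Big(\frac{t}{2\epsilon}\Big)>1.
\]
This condition is implied by \eqref{eq:new}, and therefore by the hypotheses of Theorems 3.4 and 3.5 of \cite{SNVT}. Under \eqref{eq:old}, the probability of error is $O(1/n)$.
\end{theorem}

Unlike \eqref{eq:old}, condition \eqref{eq:new} tends to the non-private threshold as $\epsilon\to\infty$.

\medskip
\noindent\emph{Main ideas in the proof of Theorem~\ref{thm:main}.}
For any graph $G$ on $[n]$, define the \emph{margin} of a vertex $i\in C_h$ by
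\[
\gamma_i=e(i,C_h)-\max_{\ell\ne h}e(i,C_\ell),
\]
and set
\[
\gamma(G)=\min_{i\ne j}\frac{\gamma_i+\gamma_j}{2},\qquad
\bW(G)=\bA-q\bJ-(p-q)\bZ^*.
\]

\begin{lemma}\label{lem:gap}
For every graph $G$ on $[n]$ and every $\bZ\in\mathcal F$,
\[
\ip{\bA}{\bZ^*-\bZ}\ \ge\ \Big(\gamma(G)-(2r+1)\|\bW(G)\|\Big)\cdot\frac1{2K}\sum_{i,j}|Z^*_{ij}-Z_{ij}|.
\]
\end{lemma}

If $g(c)>1$, Chernoff bounds give $\gamma(G)\ge c\log n$ and $\|\bW(G)\|=o(\log n)$ with high probability. Changing $k$ edges lowers $\gamma$ by at most $(k+1)/2$ and raises $\|\bW\|$ by at most $\sqrt{2k}$. By the lemma, $\bZ^*$ remains the unique maximizer until $k$ is nearly $2c\log n$. This is enough to pass the test at $(t/\epsilon)\log n$ when $c>t/(2\epsilon)$.

\subsection{Tightness of the Threshold}

\begin{theorem}\label{thm:converse}
In the setting of Theorem~\ref{thm:main}, if $g(t/(2\epsilon))<1$, then $\Pr(\Mech(G)=\bZ^*)\to0$.
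\end{theorem}

Thus the mechanism has the same threshold with the SDP as with the MLE.

\medskip
\noindent\emph{The MLE for two communities.}
Theorem 3.3 of \cite{SNVT} asserts exact recovery for $r=2$ whenever $(\sqrt a-\sqrt b)^2>2+(t+1)/\epsilon$. This follows from \eqref{eq:new} when $\log\sqrt{a/b}\le1+1/t$, but it does not hold in general. Take $a=6$, $b=0.01$, $\epsilon=1$ and $t=2$. Then $(\sqrt a-\sqrt b)^2>5.5$, so the hypothesis is met. However,
\[
g(1)\le\max_{\theta\ge0}\{3(1-e^{-\theta})-\theta\}=2-\log3<1,
\]
so the mechanism fails by Theorem~\ref{thm:converse}. In the union bound of that proof, the term $\frac{t+1}{2\epsilon}\log(a/b)$ in the exponent is missing a factor of $\log n$.

\section{Conclusion}

The stability of both estimators follows from a lower bound on the degree margins and an $o(\log n)$ bound on one spectral norm. This proves the main theorem of \cite{SNVT} without constructing a dual solution, and it locates the threshold of the mechanism. We have not treated the boundary case $g(t/(2\epsilon))=1$, and our converse makes no claim about other private mechanisms.

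\appendix

\section{Proof of Lemma~\ref{lem:privacy} (Privacy)}

Let $G,G'$ be at distance one. Suppose first that $f(G)=f(G')$. Then $d_f(G)+1$ and $d_f(G')+1$ are distances to the same set of graphs, so they differ by at most one. The two densities of $\tilde d$ are therefore within a factor $e^\epsilon$, and the output is the same function of $\tilde d$ for both graphs. If instead $f(G)\ne f(G')$, then $d_f(G)=d_f(G')=0$, and each input yields $\perp$ with probability $1-\delta/2$. \qed

\section{Proof of Lemma~\ref{lem:gap} (Loss in objective value)}

Write $\bW=\bW(G)$. Let $\bP=\bZ^*/K$ be the orthogonal projection that averages over each community, and put
\[
\bQ=\bI-\bP,\qquad \bD=\bZ^*-\bZ,\qquad \bU=\bQ\bZ\bQ\succeq0,\qquad m=\frac1K\sum_{i\not\sim j}Z_{ij},
\]
where the sum is over ordered pairs. The entries of $\bZ$ lie in $[0,1]$, so $\bD$ is nonnegative within communities and nonpositive across them. Its rows sum to zero, and hence $\sum_{i,j}|\Delta_{ij}|=2Km$. Since $\bQ$ is block diagonal and $\bZ\one=K\one$,
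\[
\sum_{i\in C_\ell}U_{ii}=K-\frac1K\sum_{i,j\in C_\ell}Z_{ij}=\frac1K\sum_{i\in C_\ell,\ j\notin C_\ell}Z_{ij}.
\]
These $r$ numbers add up to $m$, and each is at most $m/2$ because $\bZ$ is symmetric. Thus
\begin{equation}\label{eq:U}
\tr\bU=m,\qquad 0\le U_{ii}\le m/2.
\end{equation}

Now let $\bM=\bA-q\bJ-\diag(\gamma_i)$, and split it as $\bM=\bM\bP+\bP\bM-\bP\bM\bP+\bQ\bM\bQ$. The matrix $\bD$ has zero diagonal and zero row sums, and $\bQ\bD\bQ=-\bU$. Therefore
\begin{equation}\label{eq:split}
\ip{\bA}{\bD}=\ip{\bM}{\bD}=2\ip{\bM\bP}{\bD}-\ip{\bP\bM\bP}{\bD}-\ip{\bM}{\bU}.
\end{equation}
For $j\in C_\ell$, the definition of $\gamma_i$ gives
\begin{equation}\label{eq:rows}
K(\bM\bP)_{ij}=(\bM\xi_\ell)_i=
\begin{cases}
e(i,C_\ell)-Kq=(\bW\xi_\ell)_i, & i\notin C_\ell,\\[2pt]
\max_{h\ne\ell}e(i,C_h)-Kq=\max_{h\ne\ell}(\bW\xi_h)_i, & i\in C_\ell.
\end{cases}
\end{equation}

\noindent\textbf{Bounding Term 1.}
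By \eqref{eq:rows}, row $i$ of $\bM\bP$ takes its maximum value at every $j\sim i$. As the rows of $\bD$ sum to zero,
\[
\ip{\bM\bP}{\bD}=\sum_{i\not\sim j}\big((\bM\bP)_{ii}-(\bM\bP)_{ij}\big)Z_{ij}\ge0.
\]

\noindent\textbf{Bounding Term 2.}
By \eqref{eq:rows} and the Cauchy--Schwarz inequality,
\[
|(\bP\bM\bP)_{ij}|\le\frac1{K^2}\sum_{\ell=1}^r\sum_{u\sim i}|(\bW\xi_\ell)_u|
\le\frac1{K^2}\sum_{\ell=1}^r\sqrt K\,\|\bW\xi_\ell\|_2\le\frac{r\|\bW\|}{K}.
\]
Hence $\ip{\bP\bM\bP}{\bD}\le2r\|\bW\|m$.

\medskip
\noindent\textbf{Bounding Term 3.}
We have $\bM=\bW+(p-q)\bZ^*-\diag(\gamma_i)$ and $\bZ^*\bU=0$, so
\[
-\ip{\bM}{\bU}=\sum_i\gamma_iU_{ii}-\ip{\bW}{\bU}\ge\gamma(G)\,m-\|\bW\|\,m.
\]
Indeed, under the constraints \eqref{eq:U} the sum is least when the two smallest margins have weight $m/2$ each, and $\ip{\bW}{\bU}\le\|\bW\|\tr\bU$ because $\bU\succeq0$.

\medskip
Substituting the three bounds into \eqref{eq:split} proves the lemma. \qed

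\section{Proof of Theorem~\ref{thm:main} (Exact recovery)}

We use the matrix Chernoff bound \cite[Corollary 5.2 and Remark 5.3]{Tropp}. If $\bX_i$ are finitely many independent positive semidefinite $N\times N$ matrices with $\|\bX_i\|\le R$ and $\|\sum_i\E\bX_i\|\le\mu$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big(\Big\|\sum_i\bX_i\Big\|\ge x\Big)\le N\,(e\mu/x)^{x/R}\qquad\text{for all }x\ge e\mu.
\end{equation}

\begin{lemma}\label{lem:prob}
Fix $c,\eta>0$, and draw $G$ from the SBM. For all large $n$,
\[
\Pr\big(\gamma(G)\le c\log n\big)\le3r\,n^{1-g(c)}
\qquad\text{and}\qquad
\Pr\big(\|\bW(G)\|>\eta\log n\big)\le2/n.
\]
\end{lemma}

\begin{proof}
\emph{Margins.} For $i\in C_h$ and $\ell\ne h$, the counts $X=e(i,C_h)\sim\Bin(K-1,p)$ and $Y=e(i,C_\ell)\sim\Bin(K,q)$ are independent. Let $\theta$ attain the maximum in \eqref{eq:g}. Markov's inequality and $1+z\le e^z$ give
\[
\Pr(X-Y\le c\log n)\le n^{\theta c}\exp\big((K-1)p(e^{-\theta}-1)+Kq(e^\theta-1)\big)\le e^{p}\,n^{-g(c)}.
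\]
A union bound over $i$ and $\ell$ proves the first claim.

\emph{Spectral norm.} Write $\bW=\bT+\bT^T-p\bI$ with $\bT$ strictly upper triangular. The entries of $\bT$ are independent and centered, with absolute value at most $1$ and variance at most $p$. Let $v_1,\dots,v_n$ be its columns, and set $\mu=np=a\log n$ and $R=(e^2a+2)\log n$. The scalar case of \eqref{eq:chernoff}, for the squared entries of one column, gives
\[
\Pr(\|v_i\|_2^2\ge R)\le(e\mu/R)^R\le e^{-R}\le n^{-2}.
\]
Let $\bX_i=v_iv_i^T$ if $\|v_i\|_2^2\le R$, and $\bX_i=0$ otherwise. Then $\bT\bT^T=\sum_i\bX_i$ with probability at least $1-1/n$. The $\bX_i$ are independent, and $\E\bX_i\preceq\E v_iv_i^T\preceq p\bI$. So \eqref{eq:chernoff} applies with $x=(\eta\log(n)/3)^2$, and its right side is $n^{1-\Omega(\log\log n)}\le1/n$. Outside these two events, $\|\bW\|\le2\sqrt x+p\le\eta\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
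By continuity of $g$, there are constants $s,c$ with $t/\epsilon<s<2c$ and $g(c)>1$. Put $k=\lceil s\log n\rceil$, and fix $\eta>0$ with $(2r+1)\eta<c-s/2$. Suppose that $\gamma(G)>c\log n$ and $\|\bW(G)\|\le\eta\log n$, and let $G'$ be within distance $k$ of $G$.

Changing one edge affects only the margins of its two endpoints, each by at most one. Only one pair has both $i$ and $j$ as endpoints, so $\gamma_i+\gamma_j$ changes by at most $k+1$ in total. Also $\|\bW(G')-\bW(G)\|\le\|\bA'-\bA\|_F\le\sqrt{2k}$. For large $n$ we obtain
\[
\gamma(G')-(2r+1)\|\bW(G')\|\ \ge\ c\log n-\frac{k+1}2-(2r+1)\big(\eta\log n+\sqrt{2k}\big)\ >\ 0.
\]
By Lemma~\ref{lem:gap}, $\bZ^*$ is the unique maximizer over $\mathcal F$ for every such $G'$. Hence $f(G)=\bZ^*$ and $d_f(G)\ge s\log n$ for both estimators. The mechanism can then fail only if $\Lap(1/\epsilon)\le(t/\epsilon-s)\log n$. Together with Lemma~\ref{lem:prob}, this gives
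\begin{equation}\label{eq:error}
\Pr\big(\Mech(G)\ne\bZ^*\big)\le3r\,n^{1-g(c)}+\frac2n+\frac12\,n^{t-\epsilon s}=o(1).
\end{equation}

Finally, the choice $\theta=\log\sqrt{a/b}$ in \eqref{eq:g} shows that, for every $c$,
\[
g(c)\ge\frac{(\sqrt a-\sqrt b)^2}{r}-c\log\sqrt{a/b}.
\]
So \eqref{eq:new} implies $g(t/(2\epsilon))>1$. Under \eqref{eq:old} we may take $s=c=(t+1)/\epsilon$. Then $g(c)>2$, and the bound \eqref{eq:error} is $O(1/n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse} (Converse for the mechanism)}

Choose $0<c<t/(2\epsilon)$ with $g(c)<1$. Let $\theta$ attain the maximum in \eqref{eq:g}, and put $x=ae^{-\theta}/r$ and $y=be^\theta/r$. First-order optimality gives $x-y\le c$ and $\theta(x-y)=\theta c$.

Fix $\lambda,u>0$. By Stirling's formula, a binomial variable with $\Theta(n)$ trials and mean $(\lambda+o(1))\log n$ equals $\lfloor u\log n\rfloor$ with probability $n^{-\psi(\lambda,u)+o(1)}$, where $\psi(\lambda,u)=\lambda-u+u\log(u/\lambda)$. Here
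\[
\psi(a/r,x)+\psi(b/r,y)=\frac{a+b}r-x-y-\theta(x-y)=g(c).
\]
Fix $S\subset C_1$ of size $\lfloor n/\log^2n\rfloor$. The events
\[
e(i,C_1\setminus S)-e(i,C_2)\le c\log n+1,\qquad i\in S,
\]
are independent, and each has probability at least $n^{-g(c)+o(1)}$. Since $g(c)<1$, with high probability one of them occurs. The first such $i$ is independent of the edges inside $S$, so it has a neighbor in $S$ with probability at most $p|S|=o(1)$. Thus with high probability some $i\in C_1$ has $e(i,C_1)-e(i,C_2)\le c\log n+1$. By symmetry, with high probability some $j\in C_2$ has $e(j,C_2)-e(j,C_1)\le c\log n+1$.

Swapping $i$ and $j$ lowers the number of edges within communities by at most $2c\log n+2+2A_{ij}$. Form $G'$ by joining $i$ to $k=\lfloor2c\log n\rfloor+5$ of its non-neighbors in $C_2\setminus\{j\}$. These exist with high probability, since all degrees are $O(\log n)$ by the scalar case of \eqref{eq:chernoff}. In $G'$ the swapped partition has a strictly larger objective value than $\bZ^*$, so $f(G')\ne\bZ^*$ for both estimators.

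Consequently, with high probability either $f(G)\ne\bZ^*$ or $d_f(G)<k$. In the first case the mechanism cannot output $\bZ^*$. In the second, it releases $f(G)$ with probability at most $\frac12e^{\epsilon k}n^{-t}=O(n^{2c\epsilon-t})=o(1)$. \qed

\end{document}
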